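# A Universal Algorithm for High Dimensional Bandit Problems, and Why It Cannot Be Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

With many arms, regret bounds that are logarithmic in the dimension rely on an exploration policy that is either prescribed or easy to certify. We ask whether one algorithm can achieve such a bound on every context distribution on which any algorithm can. Statistically, the answer is yes. We give a necessary and sufficient condition that replaces the restricted eigenvalue (RE) condition, and one explore-then-commit algorithm for sparse, group-sparse and low-rank parameters. Computationally, the answer is no unless NP = RP. Under the randomized exponential time hypothesis, it remains no in the LASSO bandit even when some unknown policy satisfies the RE condition. Given that policy, the LASSO achieves regret logarithmic in the dimension $d$. Without it, no polynomial-time algorithm achieves regret $\mathrm{poly}(s)\,d^aT^b$ with $a+b<1$, where $s$ is the sparsity and $T$ the horizon. Polynomial time suffices again when the RE condition holds on a wider cone.

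## 1 Introduction

In a high dimensional contextual bandit, the mean reward of an arm is a linear function of its context, and the unknown parameter has a low dimensional structure. The aim is to learn a good policy in far fewer rounds than the dimension $d$.

The best studied case is the LASSO bandit, where the parameter is $s$-sparse (Bastani and Bayati, 2020; Kim and Paik, 2019; Oh et al., 2021). With few arms, regret logarithmic in $d$ can be obtained efficiently from boundedness alone (Foster and Rakhlin, 2020). With many arms, sparsity is not enough, since a $d$-armed bandit can be 1-sparse. Some way of exploring must then be informative. Hao et al. (2020) assume that a fixed arm set supports a design with a large minimum eigenvalue, which can be found by convex programming. Li, Barik and Honorio (2021) assume that pulling arms uniformly satisfies the weaker restricted eigenvalue (RE) condition. Their Explore-the-Structure-Then-Commit (ESTC) algorithm also covers low-rank and group-sparse matrices.

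Li et al. asked whether one algorithm can handle all high dimensional bandit problems with a good dependence on the dimension. ESTC is unified across structures, but it fails whenever the informative arms are rare. We study the strong form of their question: is there one algorithm that succeeds on **every context distribution on which success is possible**, and can it run in polynomial time? We answer the first part positively and the second negatively.

On the statistical side, the closest work is the decision-estimation coefficient (Foster et al., 2021, 2023). It characterizes regret for a known model class up to the cost of estimation, using reward-adaptive algorithms. Exploration that ignores rewards has been studied for unstructured parameters by Zanette et al. (2021) and Maiti et al. (2026).

On the computational side, RE-type constants are hard to compute (Bandeira et al., 2013; Dobriban and Fan, 2016). Jang et al. (2024) note that this obstructs experimental design, but that does not exclude bandit algorithms which never compute such a constant. Hardness of interactive learning is known for reinforcement learning (Kane et al., 2022; Golowich et al., 2024) and for a specially constructed reward class (Brukhim et al., 2025). Known lower bounds for improper sparse regression give a quadratic gap under an average-case conjecture (Buhai et al., 2024; Kelner et al., 2024).

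Our contributions are the following. Table 1 summarizes them for the LASSO bandit.

- **A universal algorithm.** We identify a quantity that decides whether logarithmic dependence on the dimension is possible. One explore-then-commit algorithm, which does not know the context distribution, is polynomially competitive with every algorithm that does (Theorem 3.1 and Corollary 4.1).
- **Exploration is hard even when estimation is easy.** This is our main result (Theorem 3.2). On the hard arm sets, the LASSO learns in $\mathrm{poly}(s,\log d)$ rounds once it is told which arms to sample. Without that advice, no polynomial-time algorithm can guarantee learning in $\mathrm{poly}(s)\,d^{1-\delta}$ rounds, for any $\delta>0$. The complexity assumptions are worst-case.
- **A tractable case.** If the unknown policy satisfies the RE condition on a cone that is wider by a factor of order $s$, then a good exploration can be learned in polynomial time (Theorem 5.1).

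**Table 1.** Results for the LASSO bandit with any number of arms. Here $\alpha$ is the eigenvalue constant, $L$ is the width of the RE cone, $\kappa=O(s\log(dT))$, and $R^*_n$ is the optimal regret at horizon $n$ for the given distribution and sparsity $2s$.

| | Arms | Assumption | Regret | Time |
|---|---|---|---|---|
| Hao et al. (2020) | fixed | some policy has $\lambda_{\min}\ge\alpha$ | $\mathrm{poly}(s/\alpha)\,\widetilde O(T^{2/3})$ | polynomial |
| Li et al. (2021) | contextual | the uniform policy has RE | $\mathrm{poly}(s/\alpha)\,\widetilde O(T^{2/3})$ | polynomial |
| **Theorem 3.1** | contextual | none | $O(\kappa n+TR_n^*/n+\sqrt{\kappa T})$ for all $n$ | $(dT)^{O(s)}$ |
| **Corollary 4.2** | contextual | some policy has RE, $L=3$ | $\widetilde O(s^{2/3}\alpha^{-1/3}T^{2/3})$ | $(dT)^{O(s)}$ |
| **Theorem 3.2** | fixed | some policy has RE, $L$ constant | not $\mathrm{poly}(s/\alpha)\,d^aT^b$ if $a+b<1$ | polynomial |
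| **Theorem 5.1** | contextual | some policy has RE, $L=4s$ | $\mathrm{poly}(s/\alpha)\,\widetilde O(T^{2/3})$ | polynomial |

## 2 Preliminaries

**Notations.** Matrices are identified with vectors, so $\|\cdot\|_2$ is also the Frobenius norm. The regularization norm is $R$ and its dual is $R^*$. We write $\Delta_S$ for the restriction of $\Delta$ to the coordinates in $S$. Unless stated otherwise, $C$ is an absolute constant that may change between lines. We take $d,T\ge2$.

**Contextual bandits.** In round $t$, a tuple of contexts $(x_{t,1},\dots,x_{t,K})$ is drawn from an unknown distribution $\mathcal P$, independently of the past. Contexts of different arms may be dependent, and a fixed arm set is a special case. The agent picks an arm $a_t$, whose context we call $x_t$. It observes $y_t=\langle x_t,\theta^*\rangle+\xi_t$, where $\xi_t$ is conditionally 1-sub-Gaussian. The regret is
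$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_a\langle x_{t,a},\theta^*\rangle-\langle x_t,\theta^*\rangle\Big).$$
A *policy* $\pi$ maps a tuple of contexts to a distribution over arms. Its Gram matrix is $\Sigma_\pi=\mathbb E[xx^\top]$, where $x$ is the context it selects.

**Assumption 1.** Every context satisfies $R^*(x_{t,a})\le1$.

**Assumption 2.** The parameter belongs to $\Theta_s$. The sets $\Theta_1,\Theta_2,\dots$ are known symmetric subsets of the unit ball of $R$, and $\frac12(\Theta_s-\Theta_s)\subseteq\Theta_{2s}$.

This dual-norm normalization is that of Hao et al. (2020) and Jang et al. (2024). Li et al. (2021) normalize in the Euclidean norm, so their powers of $s$ are not directly comparable with ours.

Fix a $1/T$-net $\mathcal N\subseteq\Theta_s$ in the norm $R$, and put $\kappa=\log(3T|\mathcal N|)$. The usual volume bound gives the following sizes.

**Example 1 (Sparse vectors).** $R$ is the $\ell_1$ norm and $\Theta_s$ consists of $s$-sparse vectors. Then $\kappa=O(s\log(dT))$.

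**Example 2 (Low-rank matrices).** $R$ is the nuclear norm and $\Theta_r$ consists of $d_1\times d_2$ matrices of rank at most $r$. Each is a product $UV^\top$ with $\|U\|_2,\|V\|_2\le1$. Covering the two factors gives $\kappa=O(r(d_1+d_2)\log T)$.

**Example 3 (Group-sparse matrices).** $R$ is the $\ell_{1,2}$ norm and $\Theta_s$ consists of matrices with at most $s$ nonzero rows. Then $\kappa=O(s\log d_1+sd_2\log T)$.

**Definition 1** (cf. Bickel et al., 2009). A matrix $\Sigma$ satisfies $\mathrm{RE}(s,L,\alpha)$ if $\Delta^\top\Sigma\Delta\ge\alpha\|\Delta\|_2^2$ whenever $\|\Delta_{S^c}\|_1\le L\|\Delta_S\|_1$ for some $S$ with $|S|\le s$.

The analysis of the LASSO uses $L=3$. We require the condition for all supports, because an unknown policy tailored to the true support would be of no help to any algorithm.

The next definition weakens the RE condition in two ways. It optimizes over policies, and it only concerns directions that affect the choice of arm.

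**Definition 2.** The *width* of $\Delta$ is $W(\Delta)=\mathbb E[\max_a\langle x_{t,a},\Delta\rangle-\min_a\langle x_{t,a},\Delta\rangle]$. The *exploration modulus* of $\mathcal P$ is
$$\beta_s(\epsilon)=\sup_\pi\ \inf\big\{\Delta^\top\Sigma_\pi\Delta:\ \Delta\in\Theta_s,\ W(\Delta)\ge\epsilon\big\},\qquad\inf\emptyset=\infty.$$

**Complexity assumption.** The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $2^{cn}$.

## 3 Main results

### 3.1 A necessary condition

Let $R_n^*(\mathcal P,s)$ be the minimax expected regret over $\Theta_s$ at horizon $n$ with standard Gaussian noise. The minimum is over all algorithms, which may know $\mathcal P$ and use unlimited computation.

**Lemma 3.1.** *If $\beta_s(\epsilon)<1/(4n)$, then $R_n^*(\mathcal P,s)\ge n\epsilon/4$.*

**Remark 3.1.** The proof, in Appendix A, is a two-point argument in the style of Donoho and Liu (1991) and Foster et al. (2021). A good algorithm must distinguish $\Delta$ from $-\Delta$. So when it is run on pure noise, its average behavior is a good exploration policy.

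### 3.2 The general algorithm

Algorithm 1 keeps a list of possible estimation errors. It drops those that are too narrow to justify further exploration, and pulls the arms that best expose the others. Exploration never uses the rewards.

**Algorithm 1: Universal explore-then-commit**

1. **Input:** $T$ and $\mathcal N$. Let $\mathcal D=\{(\theta-\theta')/2:\theta,\theta'\in\mathcal N\}$ and $T_1=\lceil\sqrt{\kappa T}\rceil$.
2. For $T_1$ rounds, pull any arm. For $\Delta\in\mathcal D$, let $\widehat W(\Delta)$ be the empirical width over these rounds.
3. In each round $t>T_1$, pull the arm that minimizes
$$\Phi_t=\sum_{\Delta\in\mathcal D:\ \widehat W(\Delta)>t/T}\exp\Big(-\sum_{\tau=T_1+1}^t\langle x_\tau,\Delta\rangle^2\Big).$$
Stop at the first round $T_0$ with $\Phi_{T_0}<e^{-4\kappa}$, or at $T_0=T$.
4. Let $\hat\theta$ minimize $\sum_{\tau=T_1+1}^{T_0}(y_\tau-\langle x_\tau,\theta\rangle)^2$ over $\theta\in\mathcal N$.
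5. In the remaining rounds, pull $\arg\max_a\langle x_{t,a},\hat\theta\rangle$.

### 3.3 Regret analysis

**Theorem 3.1 (Universal regret bound).** *Under Assumptions 1 and 2, for every $\mathcal P$ and $K$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le C\inf_{\epsilon>0}\Big\{\epsilon T+\frac{\kappa}{\beta_{2s}(\epsilon)}\Big\}+C\sqrt{\kappa T}.\tag{1}$$
*Consequently, for every integer $n\ge1$,*
$$\mathbb E[\mathrm{Regret}(T)]\le C\Big(\kappa n+\frac Tn\,R_n^*(\mathcal P,2s)+\sqrt{\kappa T}\Big).\tag{2}$$

**Proof sketch.** After about $\epsilon T$ rounds, only directions of width at least $\epsilon$ remain in $\Phi_t$. The greedy arm decreases $\Phi_t$ at least as much as the best policy would, so exploration ends within about $\kappa/\beta_{2s}(\epsilon)$ further rounds. The least squares error has small energy on the data. It must therefore have been dropped from the sum, which bounds its width and hence the regret after committing. $\square$

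**Remark 3.2.** Suppose that some algorithm designed for $\mathcal P$ has regret $A\sqrt n$ over $\Theta_{2s}$ for all $n$. Then (2) gives $O(\kappa^{1/3}A^{2/3}T^{2/3}+\sqrt{\kappa T})$, whatever assumption that algorithm relied on.

### 3.4 Computational hardness

Algorithm 1 enumerates a net. One might hope to replace this step by a convex program, as the LASSO replaces best subset selection. The next theorem rules out every efficient replacement. It concerns Example 1 with a fixed, explicitly listed arm set.

**Theorem 3.2 (Exploration is hard).** *Fix $C\ge1$ and $a,b\ge0$ with $a+b<1$. Consider a randomized algorithm that is given the arm set, $s$, $\alpha$ and $T$, and runs in time polynomial in $T$ and its input size. Call it good on an arm set if, for all $T$ and all $\theta^*\in\Theta_s$,*
$$\mathbb E[\mathrm{Regret}(T)]\le C\Big(\frac{s\log(dKT)}{\alpha}\Big)^{C}d^{\,a}\,T^{\,b}.\tag{3}$$

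*(i) If it is good on every arm set with $\beta_{2s}(\epsilon)\ge\alpha\epsilon^2$ for all $\epsilon>0$, then* NP = RP.

*(ii) Fix $L\ge1$ and take $\alpha=s^{-2}$. If it is good on every arm set on which some policy satisfies $\mathrm{RE}(s,L,\alpha)$, then* rETH *is false.*

*Both statements hold for any fixed i.i.d. noise law that can be sampled efficiently, including zero noise.*

**Proof sketch.** We encode a formula by a matrix that has a sparse null vector if the formula is satisfiable, and satisfies the RE condition otherwise. Given many formulas, we place their matrices on separate blocks of coordinates. Shared arms measure all the matrices at once, and each block also has private arms.

If exactly one formula is satisfiable, then the shared arms together with the private arms of that block satisfy the RE condition. The sparse null vector is invisible to every other arm. A good algorithm must therefore try that block even when it sees pure noise.

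In $T$ rounds it can try at most $T$ blocks, so it shortens a long list of formulas while keeping the satisfiable one. Repeating this finds a satisfying assignment one variable at a time. The full proof is in Appendix B. $\square$

**Remark 3.3.** Estimation is easy in part (ii) when $L\ge3$. The good policy is specified by the index of one block. Given this index, ESTC with that policy runs in polynomial time and has regret $\mathrm{poly}(s,\log(dT))\,T^{2/3}$ (Remark 5.1). Without the index, even $\mathrm{poly}(s,\log d)\,T^{0.99}$ and $\mathrm{poly}(s)\,d^{0.49}\sqrt T$ are unattainable.

Ignoring sparsity gives $O(\sqrt{dT\log(KT)})$ in polynomial time (Lattimore and Szepesvári, 2020), which lies on the boundary $a+b=1$. So the condition $a+b<1$ cannot be relaxed.

**Remark 3.4.** The encoding also shows that, under rETH, one cannot efficiently distinguish a Gram matrix satisfying $\mathrm{RE}(s,L,s^{-2})$ from one with an exact $s$-sparse null vector. For the restricted isometry property, gap hardness was studied by Koiran and Zouzias (2014), also through dense subgraphs, and by Weed (2018). An average-case gap with a sparse null vector is the conjectured starting point of Buhai et al. (2024) and Kelner et al. (2024).

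## 4 Applications on existing problems

### 4.1 The exact condition for the LASSO bandit

**Corollary 4.1.** *Let $(\mathcal P_d)$ be context distributions for Example 1, one for each dimension. The following are equivalent.*

1. *For some $C$ and $b<1$, we have $R_T^*(\mathcal P_d,s)\le C(s\log d)^CT^b$ for all $d,s,T$.*
2. *For some $C$, we have $1/\beta_s(\epsilon)\le C(s\log d/\epsilon)^C$ for all $d,s$ and $\epsilon\in(0,1]$.*
3. *Algorithm 1 satisfies a regret bound of the form in item 1.*

**Proof.** Given item 1, there is an $n$ polynomial in $s\log d/\epsilon$ with $R_n^*<n\epsilon/4$. Lemma 3.1 then gives item 2. Given item 2, take $\epsilon=T^{-1/(C+1)}$ in (1) and absorb $\log T$ into the exponent of $T$ to get item 3. Item 3 implies item 1 by definition. $\square$

### 4.2 Sparse, low-rank and group-sparse bandits

**Corollary 4.2.** *In Examples 1–3, suppose that some unknown policy satisfies $\Delta^\top\Sigma_\pi\Delta\ge\alpha\|\Delta\|_2^2$ on $\Theta_{2s}$, with $s=r$ in Example 2. Then Algorithm 1 has expected regret $O((s\kappa/\alpha)^{1/3}T^{2/3})$. Up to logarithmic factors, this is*
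$$\Big(\frac{s^2}{\alpha}\Big)^{1/3}T^{2/3},\qquad\Big(\frac{r^2(d_1+d_2)}{\alpha}\Big)^{1/3}T^{2/3},\qquad\Big(\frac{s^2d_2}{\alpha}\Big)^{1/3}T^{2/3}$$
*in the three examples, respectively.*

**Proof.** On $\Theta_{2s}$ we have $W(\Delta)\le2R(\Delta)\le2\sqrt{2s}\,\|\Delta\|_2$. Hence $\beta_{2s}(\epsilon)\ge\alpha\epsilon^2/(8s)$, and we optimize (1). Since $\alpha\le1$, the term $\sqrt{\kappa T}$ is dominated when $T\ge\kappa$. The claim is trivial otherwise. $\square$

**Remark 4.1.** The constant $\alpha$ belongs to the best policy and can be $K$ times larger than that of the uniform policy. For sparse vectors, the hypothesis follows from $\mathrm{RE}(s,1,\alpha)$. The rate then has the same order in $s$, $\alpha$ and $T$ as the data-poor lower bound of Jang et al. (2022) for fixed arms.

## 5 An efficient algorithm under a wider cone

We return to Example 1. Let $s<d$ and $3\le L\le4s$, and put $j=\lceil4s/(L+1)\rceil\le s$. For each pair $g=(J,\sigma)$ with $|J|=j$ and $\sigma\in\{\pm1\}^J$, define
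$$\mathcal W_g=\mathrm{conv}\{\sigma_ie_i\pm Le_l:\ i\in J,\ l\notin J\}.$$
Up to scaling, these convex sets cover all possible LASSO errors. For $j=1$, this idea underlies the verifiable recovery conditions of Juditsky and Nemirovski (2011). We use it online to choose arms.

**Algorithm 2: Learning to explore with the LASSO**

1. **Input:** $s$, $L$, $T$ and $T_0$.
2. For each $g$, maintain $w_{t,g}\in\mathcal W_g$ by exponential weights over the listed vertices $v$, with losses $2\langle x_t,w_{t,g}\rangle\langle x_t,v\rangle$.
3. Maintain a distribution $p_t$ over the pairs $g$ by exponential weights, with losses $\langle x_t,w_{t,g}\rangle^2$.
4. In each round $t\le T_0$, pull the arm that maximizes $\sum_gp_t(g)\langle x_{t,a},w_{t,g}\rangle^2$.
5. Let $\hat\theta$ minimize $\frac1{2T_0}\sum_{t\le T_0}(y_t-\langle x_t,\theta\rangle)^2+\lambda\|\theta\|_1$, where $\lambda=2\sqrt{2\log(2dT)/T_0}$.
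6. In the remaining rounds, pull $\arg\max_a\langle x_{t,a},\hat\theta\rangle$.

**Theorem 5.1.** *Suppose that some unknown policy satisfies $\mathrm{RE}(s,L,\alpha)$. With $T_0$ as in Appendix C, Algorithm 2 has expected regret*
$$O\Big((Ls/\alpha)^{2/3}\,T^{2/3}\log^{1/3}(dT)+s^4\alpha^{-2}\log(dT)\Big).$$
*Each exploration round takes $K(2d)^{j+O(1)}$ operations. In particular, the algorithm runs in polynomial time when $L=4s$.*

**Remark 5.1.** The proof is in Appendix C. The case $L=4s$ includes $\lambda_{\min}(\Sigma_\pi)\ge\alpha$, so it extends the setting of Hao et al. (2020) to unknown context distributions.

If a policy with $\mathrm{RE}(s,3,\alpha)$ is known, one can play it in place of steps 2–4. This is ESTC, and it attains the same bound with $L=3$ in polynomial time. We do not determine where, between constant $L$ and $L$ of order $s$, the problem with an unknown policy becomes tractable.

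## References

- S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
- A. Bandeira, E. Dobriban, D. Mixon and W. Sawin. Certifying the restricted isometry property is hard. *IEEE Trans. Inf. Theory*, 2013.
- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. *Oper. Res.*, 2020.
- M. Bellare, S. Goldwasser, C. Lund and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.
- P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.
- N. Brukhim, A. Pacchiano, M. Dudík and R. Schapire. On the hardness of bandit learning. arXiv:2506.14746, 2025.
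- R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.
- C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi. The complexity of Unique k-SAT: an isolation lemma for k-CNFs. *JCSS*, 2008.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- E. Dobriban and J. Fan. Regularity properties for sparse regression. *Commun. Math. Stat.*, 2016.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- D. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
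- N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction. *FOCS*, 2024.
- V. Guruswami, J. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 2010.
- B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- K. Jang, C. Zhang and K.-S. Jun. PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.
- K. Jang, C. Zhang and K.-S. Jun. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*, 2024.
- A. Juditsky and A. Nemirovski. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Math. Program.*, 2011.
- D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
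- J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents. arXiv:2402.15409, 2024.
- G.-S. Kim and M. Paik. Doubly-robust Lasso bandit. *NeurIPS*, 2019.
- P. Koiran and A. Zouzias. Hidden cliques and the certification of the restricted isometry property. *IEEE Trans. Inf. Theory*, 2014.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.
- W. Li, A. Barik and J. Honorio. A simple unified framework for high dimensional bandit problems. arXiv:2102.09626, 2021.
- A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. *STOC*, 2017.
- M. Ogihara. Polynomial-time membership comparable sets. *SIAM J. Comput.*, 1995.
- M. Oh, G. Iyengar and A. Zeevi. Sparsity-agnostic Lasso bandit. *ICML*, 2021.
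- D. Sivakumar. On membership comparable sets. *JCSS*, 1999.
- L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.
- J. Weed. Approximately certifying the restricted isometry property is hard. *IEEE Trans. Inf. Theory*, 2018.
- A. Zanette, K. Dong, J. Lee and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

# Supplementary Materials

## A Proofs for the universal algorithm

### A.1 Proof of Lemma 3.1

Fix an algorithm, and let $\mathbb P_\theta$ be the law of its history under the parameter $\theta$. Under $\mathbb P_0$, the conditional law of $a_t$ given the contexts of round $t$ is a policy. Let $\pi$ be the average of these $n$ policies.

Since $\beta_s(\epsilon)<1/(4n)$, there is $\Delta\in\Theta_s$ with $W(\Delta)\ge\epsilon$ and $n\Delta^\top\Sigma_\pi\Delta\le1/4$. The chain rule gives
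$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\pm\Delta})=\tfrac n2\Delta^\top\Sigma_\pi\Delta\le\tfrac18.$$
By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(\mathbb P_\Delta,\mathbb P_{-\Delta})\le1/2$.

Let $f_t$ be the conditional expectation of $\langle x_t,\Delta\rangle-\min_a\langle x_{t,a},\Delta\rangle$ given the first $t-1$ rounds. It is the same function of the history under every parameter, and it lies in $[0,W(\Delta)]$.

The expected regret of round $t$ is $W(\Delta)-\mathbb E_\Delta f_t$ under $\Delta$, and $\mathbb E_{-\Delta}f_t$ under $-\Delta$. By the total variation bound, these sum to at least $W(\Delta)/2$. Hence one of $\pm\Delta\in\Theta_s$ has expected regret at least $n\epsilon/4$. $\square$

### A.2 Proof of Theorem 3.1

Each round costs at most 2, so we may assume $T_1<T$. Note that $\mathcal D\subseteq\Theta_{2s}$, $|\mathcal D|\le e^{2\kappa}$ and $\kappa\ge1$.

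**Step 1: widths.** If $Z\in[0,1]$ has mean $\mu$, then $\mathbb Ee^Z\le e^{2\mu}$ and $\mathbb Ee^{-Z}\le e^{-\mu/2}$. Apply Markov's inequality to sums of half-widths, and take a union bound. With probability at least $1-2|\mathcal N|^2e^{-2\kappa}\ge1-1/T$, every $\Delta\in\mathcal D$ satisfies
$$\widehat W(\Delta)\le2W(\Delta)+\frac{4\kappa}{T_1},\qquad W(\Delta)\le2\widehat W(\Delta)+\frac{8\kappa}{T_1}.\tag{4}$$

**Step 2: length of exploration.** Condition on first $T_1$ rounds for which (4) holds. Fix $\epsilon$ with $\beta:=\beta_{2s}(\epsilon)>0$, and let
$$t_1=\max\{T_1,\lceil2\epsilon T+4\kappa T/T_1\rceil\}.$$
For $t>t_1$, every $\Delta$ appearing in $\Phi_t$ has $W(\Delta)>\epsilon$. If $\beta=\infty$, the sum is empty and $T_0\le t_1+1$. Otherwise, choose $\pi$ with $\Delta^\top\Sigma_\pi\Delta\ge\beta/2$ for all such $\Delta$.

The exploration rule uses only contexts, so we may define $\Phi_t$ for all $t$ as if exploration never stopped. The chosen arm does at least as well as an arm drawn from $\pi$. Also, the index set of the sum shrinks with $t$, and $e^{-z}\le1-z/2$ on $[0,1]$. Thus, for $t>t_1$,
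$$\mathbb E[\Phi_t\mid\text{past}]\le(1-\beta/4)\,\Phi_{t-1}.$$
By Markov's inequality, $\mathbb P(T_0>t_1+u)\le e^{6\kappa-\beta u/4}$. Summing over $u$ and removing the conditioning gives
$$\mathbb E[T_0]\le C\big(\epsilon T+\kappa/\beta+\sqrt{\kappa T}\big).\tag{5}$$

**Step 3: estimation.** Choose $\theta^\circ\in\mathcal N$ with $R(\theta^\circ-\theta^*)\le1/T$. For $\theta\in\mathcal N$, put $u_\tau=\langle x_\tau,\theta-\theta^\circ\rangle$. All sums below run over $T_1<\tau\le T_0$.

The quantity $\exp(\frac12\sum\xi_\tau u_\tau-\frac18\sum u_\tau^2)$ is a stopped supermartingale. So with probability at least $1-|\mathcal N|e^{-\kappa}\ge1-1/T$, every $\theta\in\mathcal N$ satisfies
$$\sum\xi_\tau u_\tau\le\tfrac14\sum u_\tau^2+2\kappa.$$
For $\theta=\hat\theta$, comparing its squared loss with that of $\theta^\circ$ gives
$$\sum u_\tau^2\le2\sum\big(\xi_\tau+\langle x_\tau,\theta^*-\theta^\circ\rangle\big)u_\tau\le\tfrac12\sum u_\tau^2+4\kappa+4.$$
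Hence $\sum u_\tau^2\le16\kappa$. So $\hat\Delta=(\hat\theta-\theta^\circ)/2\in\mathcal D$ satisfies $\sum\langle x_\tau,\hat\Delta\rangle^2\le4\kappa$.

If $T_0<T$, then $\Phi_{T_0}<e^{-4\kappa}$, so $\hat\Delta$ does not appear in $\Phi_{T_0}$. Therefore $\widehat W(\hat\Delta)\le T_0/T$, and (4) gives $W(\hat\Delta)\le2T_0/T+8\kappa/T_1$.

**Step 4: committing.** If $x^*$ is optimal for $\theta^*$ and $x$ is optimal for $\hat\theta$, then $\langle x^*-x,\theta^*\rangle\le\langle x^*-x,\theta^*-\hat\theta\rangle$. Contexts after $T_0$ are independent of the past. So each later round has conditional expected regret at most
$$W(\theta^*-\hat\theta)\le2W(\hat\Delta)+2/T.$$
Adding the exploration rounds and the two failure events gives $\mathbb E[\mathrm{Regret}(T)]\le6\,\mathbb E[T_0]+16\kappa T/T_1+6$. With (5), this proves (1).

For (2), Lemma 3.1 gives $\beta_{2s}(\epsilon)\ge1/(4n)$ for every $\epsilon>4R_n^*(\mathcal P,2s)/n$. Substitute this into (1). $\square$

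## B Proof of the hardness theorem

### B.1 Notations and block instances

Let $M_1,\dots,M_q$ be integer matrices whose columns have $\ell_1$ norm at most $B$. Put $M=\mathrm{diag}(M_1,\dots,M_q)$, and write $\Delta^{(i)}$ for block $i$ of a vector $\Delta$.

Let $\mathcal H_\ell$ be the list of rows of the smallest Sylvester–Hadamard matrix of order at least $\ell$, cut to their first $\ell$ entries. It has fewer than $2\ell$ members, and the average of $\eta\eta^\top$ over $\eta\in\mathcal H_\ell$ is the identity.

A *block instance* has two kinds of arms.

- The *shared arms* are $M^\top\eta/B$ for $\eta\in\mathcal H_\ell$, where $\ell$ is the number of rows of $M$. Their entries lie in $[-1,1]$, and the average of $\langle x,\Delta\rangle^2$ over them is $\|M\Delta\|_2^2/B^2$.
- The *private arms* of block $i$ are supported on that block. They are specified in Section B.4.

Let $\pi_i$ pull a uniform shared arm or a uniform private arm of block $i$, each with probability $1/2$.

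**Lemma B.1.** *Let $\theta$ be supported on block $i$ with $M\theta=0$, and suppose some private arm has mean reward $\mu>0$. If an algorithm has expected regret below $\mu T/2$ under $\theta$, then under the parameter $0$ it pulls a private arm of block $i$ with probability above $1/2$.*

**Proof.** All other arms have mean zero under $\theta$. With the same noise and internal randomness, the two runs agree until a private arm of block $i$ is pulled. The event that none is pulled thus has the same probability in both runs. On this event, the regret under $\theta$ is at least $\mu T$. $\square$

### B.2 Technical lemmas

We use the following published results. Formulas are in 3-CNF throughout.

**Lemma B.2** (Bellare et al., 1993; see Arora et al., 1997). *A polynomial-time algorithm maps a formula to a set system and an integer $k\ge1$. If the formula is satisfiable, then some $k$ sets partition the ground set. Otherwise, no collection of fewer than $5k$ sets covers it.*

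**Lemma B.3** (the reduction proving Theorem 1 of Manurangsi, 2017). *There is a function $N(m)=2^{o(m)}$ with the following property for large $m$. In time $\mathrm{poly}(N(m))$, a formula with $m$ clauses can be mapped to a graph $G$ and an integer $k$ with $2^{\sqrt m}\le k\le|V(G)|\le N(m)$. If the formula is satisfiable, then $G$ has a $k$-clique. Otherwise, every $k$ vertices span at most $2^{-\sqrt m}\binom k2$ edges.*

The cited proof gives $m/\mathrm{polylog}(m)$ in place of $\sqrt m$.

**Lemma B.4.** *Consider satisfiability for formulas promised to have at most one satisfying assignment.*

1. *If it can be decided in randomized polynomial time, then* NP = RP (Valiant and Vazirani, 1986).
2. *If it can be decided in randomized time $2^{o(m)}$ on formulas with $m$ clauses, then* rETH *is false.*

Item 2 combines two results. The sparsification lemma of Impagliazzo et al. (2001) writes a formula as a disjunction of $2^{\delta n}$ formulas on the same $n$ variables, each with $O_\delta(n)$ clauses. This preserves the promise. Calabro et al. (2008) show that if the promise problem can be solved in randomized time $2^{\delta n}$ for every $\delta>0$, then so can 3-SAT.

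**Lemma B.5** (Baraniuk et al., 2008). *There is $c_0>0$ with the following property. Let $P\in\{\pm1\}^{p\times N}$ be uniformly random, and let $h=\lfloor c_0p/\log N\rfloor\ge1$. With probability at least $1-2e^{-c_0p}$, every $h$-sparse $z$ satisfies $\frac12\|z\|_2^2\le\|Pz\|_2^2/p\le\frac32\|z\|_2^2$.*

On this event, every $z\in\mathbb R^N$ and every $J$ with $|J|\le h$ satisfy
$$\|z_J\|_2\le\sqrt{2/p}\,\|Pz\|_2+\sqrt{3/h}\,\|z\|_1.\tag{6}$$
To see this, split $z=z_0+z_1+\cdots$ into groups of $h$ coordinates of decreasing magnitude. Then
$$\|z_J\|_2\le\|z_0\|_2\le\sqrt{2/p}\,\|Pz\|_2+\sqrt3\sum_{i\ge1}\|z_i\|_2,$$
and $\|z_i\|_2\le\|z_{i-1}\|_1/\sqrt h$ for $i\ge1$.

### B.3 From graphs to restricted eigenvalues

Let $k\ge4$ be even, and put $p=k/2-1$ and $s=\binom k2$. Let $G$ have at least $k$ vertices, all in $\{1,\dots,N\}$. For a vector $\Delta$ indexed by the edges of $G$ and a vertex $u$, define $z^u\in\mathbb R^N$ by $z^u_v=\Delta_{uv}$ if $uv$ is an edge, and $z^u_v=0$ otherwise. Define
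$$M_G\Delta=(Pz^u)_{u\in V(G)}.$$
Every column of $M_G$ has $\ell_1$ norm $2p$. This is a Tanner code over the reals, a construction that Guruswami et al. (2010) used on expanders to build well-spread subspaces.

**Lemma B.6.** *(a) If $G$ has a $k$-clique, then $M_G$ has a nonzero $s$-sparse null vector.*

*(b) Suppose that (6) holds, that every $k$ vertices span at most $\rho\binom k2$ edges, and that $\sqrt\rho\,k\le h$. Put $\gamma=2\sqrt{3\sqrt\rho\,k/h}$. Then for every $\Delta$ and every edge set $F$ with $|F|\le s$,*
$$\|\Delta_F\|_1\le\sqrt{2|F|/p}\,\|M_G\Delta\|_2+\gamma\|\Delta\|_1.$$

**Proof.** (a) The $s$ columns indexed by the clique edges are supported on $pk$ rows, and $pk<s$.

(b) Take a nonempty subset of $F$ with $f$ edges touching $v$ vertices.

- If $v\le k$, then $f\le\rho k^2/2$ and $f\le v^2/2$.
- If $v>k$, then $f\le\rho v^2/2$ by averaging over $k$-subsets, and $f\le s\le k^2/2$.

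In both cases $f^2\le\rho k^2v^2/4$. So some touched vertex has degree at most $2f/v\le\sqrt\rho\,k$.

Repeatedly remove such a vertex $u$, and let $F_u$ be the edges removed with it. The sets $F_u$ partition $F$. Each consists of edges incident to $u$ and has size at most $\sqrt\rho\,k\le h$. By (6),
$$\|\Delta_F\|_1\le\sum_u\sqrt{|F_u|}\,\|\Delta_{F_u}\|_2\le\sum_u\sqrt{|F_u|}\Big(\sqrt{2/p}\,\|Pz^u\|_2+\sqrt{3/h}\,\|z^u\|_1\Big).$$
Apply the Cauchy–Schwarz inequality to the first term, and use $\sum_u\|z^u\|_1=2\|\Delta\|_1$ in the second. $\square$

### B.4 Encoding a list of formulas

Let $\psi_1,\dots,\psi_q$ be formulas with $m$ clauses each. Apply Lemma B.2 to them for part (i) of the theorem, and Lemma B.3 for part (ii). Let $k_1,\dots,k_q$ be the resulting integers.

In part (i), let $N=\mathrm{poly}(m)$ exceed the total number of elements and sets in each system, as well as each $k_i$. In part (ii), let $N=N(m)$. In both parts we may assume $N\ge m$. Call the list *balanced* if there is a power of two $k$ with $k\le k_i<2k$ for all $i$.

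**Lemma B.7.** *For large $m$, a balanced list can be mapped in time $\mathrm{poly}(q,N)$ to a block instance and parameters $s,\alpha$, with $d\le qN^2$, $s\le N^2$ and $s/\alpha\le N^6$. Suppose that $\psi_{i^*}$ is the only satisfiable formula. Then, with probability at least $1-2^{-m}$:*

1. *the arm set satisfies the hypothesis of the relevant part of Theorem 3.2;*
2. *some $\theta\in\Theta_s$ satisfies the conditions of Lemma B.1 for block $i^*$, with $\mu\ge1/s$.*

**Proof.** Write $\nu=(\Delta^\top\Sigma_{\pi_{i^*}}\Delta)^{1/2}$. The shared arms give $\|M\Delta\|_2\le\sqrt2B\nu$.

*Part (i).* Let $M_i=[\mathbf 1,-A_i]$, where $A_i$ is the element-by-set incidence matrix. Call the first coordinate of each block its *hub*. The only private arm of a block is the unit vector at its hub. Put $B=N$, $s=2k$ and $\alpha=1/(32N^2)$.

The indicator of the hub and of a partition in block $i^*$ is a null vector with $k_{i^*}+1\le s$ nonzero entries. Dividing by $k_{i^*}+1$ proves claim 2.

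Now let $\Delta$ be $2s$-sparse. We bound its value on each arm.

- In a block $i\ne i^*$, the vector $\Delta$ involves at most $4k<5k_i$ sets, so some element is uncovered. The corresponding entry of $M\Delta$ equals the hub coordinate, which is thus at most $\sqrt2N\nu$ in absolute value.
- The hub coordinate of block $i^*$ is at most $\sqrt2\nu$ in absolute value.
- The vector $M\Delta$ has at most $2sN$ nonzero entries. So each shared arm satisfies $|\langle x,\Delta\rangle|\le\|M\Delta\|_1/N\le2\sqrt{sN}\,\nu\le2\sqrt2N\nu$.

Hence $W(\Delta)\le4\sqrt2N\nu$, which proves claim 1.

*Part (ii).* Discard graphs without edges, since their formulas are unsatisfiable. Draw $P$ as in Lemma B.5 and let $M_i=M_{G_i}$, with $p=k/2-1$, $s=\binom k2$, $B=2p$ and $\alpha=s^{-2}$. Since $k\ge2^{\sqrt m-1}$, inequality (6) fails with probability at most $2^{-m}$.

The private arms of block $i$ are $\pm\eta$ for $\eta\in\mathcal H_{|E(G_i)|}$. The average of $\langle x,\Delta\rangle^2$ over them is $\|\Delta^{(i)}\|_2^2$. In particular, $\|\Delta^{(i^*)}\|_2\le\sqrt2\nu$.

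Lemma B.6(a) gives an $s$-sparse null vector $\theta$ in block $i^*$, which we scale to $\|\theta\|_1=1$. Some private arm has mean reward at least $\|\theta\|_2\ge1/\sqrt s$. This proves claim 2.

For $i\ne i^*$, every $k$ vertices of $G_i$ span at most $2^{-\sqrt m}\binom{k_i}2\le\rho\binom k2$ edges, where $\rho=8\cdot2^{-\sqrt m}$. Since $k/h=O(\log N)=O(m)$, Lemma B.6(b) applies for large $m$, with $\gamma\le1/(2L+2)$.

Let $|S|\le s$. Apply that lemma in each block $i\ne i^*$, and sum using the Cauchy–Schwarz inequality. This gives
$$\|\Delta_S\|_1\le\sqrt{2s/p}\,\|M\Delta\|_2+\gamma\|\Delta\|_1+\sqrt s\,\|\Delta^{(i^*)}\|_2\le6\sqrt{sp}\,\nu+\gamma\|\Delta\|_1.$$
If $\|\Delta_{S^c}\|_1\le L\|\Delta_S\|_1$, then $\|\Delta\|_1\le(L+1)\|\Delta_S\|_1$. Therefore
$$\|\Delta\|_2\le\|\Delta\|_1\le12(L+1)\sqrt{sp}\,\nu\le s\nu.$$
The last step holds for large $m$ because $s/p\ge k$. So $\Sigma_{\pi_{i^*}}$ satisfies $\mathrm{RE}(s,L,s^{-2})$, which proves claim 1. $\square$

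The same calculation with a single block and no private arms proves the claim in Remark 3.4.

### B.5 Proof of Theorem 3.2

Let $\mathsf A$ be the assumed algorithm. We enforce its polynomial time bound on all inputs, including those that violate the hypothesis. Let $\varphi$ be a formula on $n$ variables with at most one satisfying assignment, and let $m$ be $n$ plus its number of clauses. With $N$ as in Section B.4, set
$$T=N^c,\qquad Q=mT(1+\log_2N)\le N^2T,$$
where $c$ is a fixed integer larger than $(7C+7)/(1-a-b)$.

We search for the assignment by pruning a list, as in work on membership comparable sets (Ogihara, 1995; Sivakumar, 1999). The list holds at most $Q$ distinct assignments to the first few variables. It starts with the empty assignment, and we repeat the following steps $n$ times.

1. Extend each assignment by both values of the next variable. Represent each of the at most $2Q$ candidates by $\varphi$ together with unit clauses, padded to $m$ clauses by repetition. At most one of these formulas is satisfiable.
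2. Split the candidates into at most $1+\log_2N$ balanced lists. Build the block instance of each list.
3. On each instance, run $\mathsf A$ independently $m$ times for $T$ rounds with the parameter $0$.
4. Keep a candidate if one of its private arms was pulled in some run.

Each balanced list contributes at most $mT$ survivors, so at most $Q$ candidates survive.

Suppose that $\varphi$ is satisfiable and that the correct prefix is among the candidates. Consider the instance containing it, and suppose that both claims of Lemma B.7 hold. For large $m$ we have $\log(dKT)\le N$ and $d\le2N^4T$. So (3) bounds the regret by
$$2C\,N^{7C+4}\,T^{a+b}<\frac{T}{2N^2}\le\frac{T}{2s},$$
by the choice of $c$. By Lemma B.1, each run keeps the correct prefix with probability above $1/2$. The prefix is therefore lost in this iteration with probability at most $2\cdot2^{-m}$.

After $n$ iterations, the satisfying assignment is in the list with probability at least $1-2n2^{-m}$. We check every member of the list, so we never accept an unsatisfiable formula.

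The total time is $\mathrm{poly}(N)$. This is polynomial in part (i) and $2^{o(m)}$ in part (ii). We may assume that every variable occurs in a clause, so $m$ is at most four times the number of clauses. Lemma B.4 completes the proof. $\square$

## C Proof for the efficient algorithm

We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $E$ experts, $n$ rounds, losses in $[-G,G]$ and a tuned learning rate, its regret is at most $G\sqrt{2n\log E}$ on every loss sequence.

**Proof of Theorem 5.1.** For a large constant $C_1$, take
$$T_0=n=\Big\lceil(LsT/\alpha)^{2/3}\log^{1/3}(dT)+C_1s^4\alpha^{-2}\log(dT)\Big\rceil.$$
If $n\ge T$, the bound is trivial. Otherwise, let $\widehat\Sigma=\frac1n\sum_{t\le n}x_tx_t^\top$ and $G=(L+1)^2$.

**Step 1: the design.** The set $\mathcal W_g$ consists of all $w$ such that $w_J$ has signs $\sigma$ (zeros allowed), $\|w_J\|_1=1$ and $\|w_{J^c}\|_1\le L$. Every such $w$ satisfies $\langle x,w\rangle^2\le G$ for all contexts $x$. For the policy $\pi$ in the hypothesis, it also satisfies $w^\top\Sigma_\pi w\ge\alpha/j$.

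Put $V_t=\sum_gp_t(g)\langle x_t,w_{t,g}\rangle^2$. The chosen arm maximizes this quantity, so comparison with $\pi$ gives $\mathbb E[V_t\mid\text{past}]\ge\alpha/j$. By Azuma's inequality, with probability at least $1-1/T$,
$$\sum_{t\le n}V_t\ge n\alpha/j-G\sqrt{2n\log T}.$$

There are at most $(2d)^j$ pairs $g$, and each $\mathcal W_g$ has at most $2d^2$ listed vertices. The two levels of exponential weights and the convexity of $w\mapsto\langle x_t,w\rangle^2$ give, for all $g$ and $w\in\mathcal W_g$,
$$\sum_{t\le n}V_t\le\sum_{t\le n}\langle x_t,w\rangle^2+CG\sqrt{nj\log d}.$$
Since $(L+1)j\le9s$, we have $G^2j^3\le(9s)^4$. The choice of $n$ then yields
$$w^\top\widehat\Sigma w\ge\frac{\alpha}{2j}\qquad\text{for all }g\text{ and }w\in\mathcal W_g.\tag{7}$$

If $\pi$ is known and played directly, Hoeffding's inequality bounds every entry of $\widehat\Sigma-\Sigma_\pi$ by $C\sqrt{\log(dT)/n}$ with probability at least $1-1/T$. This also gives (7), which justifies Remark 5.1.

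**Step 2: the LASSO.** With probability at least $1-1/T$, we have $\|\frac1n\sum_t\xi_tx_t\|_\infty\le\lambda/2$. Let $\Delta=\hat\theta-\theta^*$, which we may assume is nonzero, and let $S$ be the support of $\theta^*$. The optimality of $\hat\theta$ gives
$$\Delta^\top\widehat\Sigma\Delta\le3\lambda\|\Delta_S\|_1-\lambda\|\Delta_{S^c}\|_1.$$
In particular, $\|\Delta\|_1\le4\|\Delta_S\|_1$.

Let $J$ index the $j$ coordinates of $\Delta$ of largest magnitude. Then
$$\|\Delta_J\|_1\ge\frac js\|\Delta_S\|_1\ge\frac{\|\Delta\|_1}{L+1},$$
so $\Delta/\|\Delta_J\|_1$ belongs to some $\mathcal W_g$. By (7),
$$\frac{\alpha j}{2s^2}\|\Delta_S\|_1^2\le\Delta^\top\widehat\Sigma\Delta\le3\lambda\|\Delta_S\|_1.$$
It follows that $\|\Delta\|_1\le24\lambda s^2/(\alpha j)\le6(L+1)s\lambda/\alpha$.

**Step 3: the regret.** Each exploration round costs at most 2, and each later round costs at most $2\|\Delta\|_1$. Including the two failure events,
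$$\mathbb E[\mathrm{Regret}(T)]\le2n+12(L+1)s\lambda T/\alpha+4.$$
Substituting $n$ and $\lambda$ gives the stated bound. The running time follows from the number of pairs and vertices. $\square$
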